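\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\rho}{\varrho}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Arch}{\mathcal{A}}
\newcommand{\Real}{\mathcal{R}}
\newcommand{\Set}{\mathcal{S}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\title{Sharp error bounds for approximations with quantized\\ ReLU neural networks in $W^{s,p}$ norms}
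\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how coarsely the weights of a ReLU network can be quantized when Sobolev functions of smoothness $n$ on $(0,1)^d$ are approximated in $W^{s,p}$. Accuracy $\eps$ is reached with $O(\eps^{-d/(n-s)})$ weights and $O(\eps^{-d/(2(n-s))})$ neurons, even if all weights and biases lie in a fixed set $\{-\omega,0,\omega\}$. Both orders are optimal. The role of $\omega$ changes at $s_*=d/\max\{p,d+1\}$. For $s<s_*$, every $\omega>0$ works at bounded depth, including $\omega=1$. For $s_*<s<1+1/p$, the result holds exactly when $\omega$ is not an integer, and the optimal depth for the remaining rational $\omega$ has order $\log(1/\eps)$. We also find the sharp trade-off between weights, neurons, and bits per weight. This strengthens the main theorem of G\"uhring, Kutyniok, and Petersen and answers their question on quantization for uniform quantizers.
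\end{abstract}

\section{Introduction}
Neural networks are increasingly stored in very low precision, in extreme cases with only the weights $-1$, $0$, and $1$. They also serve as ansatz functions for partial differential equations, where errors are measured in Sobolev norms. This paper studies how these two uses fit together.

For real weights, the approximation of smooth functions by ReLU networks is well understood. Yarotsky proved uniform error bounds in \cite{Y17} and found in \cite{Y18} that very deep networks can double the classical rate. Siegel \cite{Siegel} and Yang \cite{Yang} obtained the doubled rate in $L^p$ for all compactly embedded Sobolev and Besov balls. Nagler \cite{Nagler} determined the exact order of uniform approximation of H\"older functions with bounded real weights.

Errors in $W^{s,p}$ with $0\le s\le1$ were bounded by G\"uhring, Kutyniok, and Petersen \cite{GKP}. Yang, Yang, and Xiang \cite{YYX} later proved the doubled rate in $W^{1,\infty}$ up to logarithmic factors, and Li and Yang \cite{LY} treated $W^{1,p}$ under a norm constraint on the weights.

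\subsection{Quantized neural networks}
For a step size $\omega>0$ and a bit length $b\in\N$, the \emph{uniform quantizer} is the set
\[
\Q_{\omega,b}:=\{k\omega: k\in\Z,\ |k|<2^b\}.
\]
The coarsest case is $\Q_{\omega,1}=\{-\omega,0,\omega\}$. We require every weight and every bias to lie in $\Q_{\omega,b}$, including those of the output layer. The step size does not depend on the accuracy, and no additional scaling factor is allowed.

\subsection{Motivation: how coarse can the weights be?}
The main theorem of \cite{GKP} provides, for $n\ge2$ and $0\le s\le1$, an architecture that approximates a ball of $W^{n,p}((0,1)^d)$ within $\eps$ in $W^{s,p}$. It has
\begin{equation}\label{eq:GKP}
O(\log(1/\eps))\text{ layers}\quad\text{and}\quad O\big(\eps^{-d/(n-s)}\log(1/\eps)\big)\text{ weights and neurons}.
\end{equation}
Its weights are real and become unbounded as $\eps\to0$. Section~5 of that paper asks how strongly they can be quantized without losing \eqref{eq:GKP}.

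Approximation with $O(\log(1/\eps))$ bits per weight was studied in $L^p$ by Petersen and Voigtlaender \cite{PV}, and in Sobolev norms, for a large family of activation functions, by G\"uhring and Raslan \cite{GR}. Ou, Schenkel, and B\"olcskei \cite{OSB} describe the dependence on the bit length for univariate Lipschitz functions. Fixed alphabets appear in the work of Beknazaryan \cite{Bek}, who uses $\{0,\pm\frac12,\pm1,2\}$, and of G\"unt\"urk and Li \cite{GL}, who use $\{\pm\frac12\}$. The last three papers measure the error uniformly. We are not aware of earlier rates for a fixed alphabet when $s>0$.

Integer weights raise a further difficulty. They produce piecewise affine functions with integer coefficients, as in McNaughton's theorem \cite{McN}. Such a function is an integer at the origin, and its gradient is an integer vector almost everywhere. It is thus unclear in which norms these functions can approximate at all. The analogous question for polynomials is classical \cite{Fer}.

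\subsection{Our contribution}
We show that three weight values suffice, and that the size in \eqref{eq:GKP} can be reduced at the same time. One architecture with
\[
O\big(\eps^{-d/(n-s)}\big)\text{ weights}\quad\text{and}\quad O\big(\eps^{-d/(2(n-s))}\big)\text{ neurons}
\]
approximates the whole ball using only $-\omega$, $0$, and $\omega$. Neither order can be improved. The required depth is governed by the arithmetic of $\omega$ and by the exponent
\begin{equation}\label{eq:star}
s_*:=\frac{d}{\max\{p,d+1\}},
\end{equation}
where $s_*=0$ for $p=\infty$.
\begin{center}
\begin{tabular}{l|c|c}
step size $\omega$ & $0\le s<s_*$ & $s_*<s<1+1/p$\\ \hline
integer & bounded depth & approximation is impossible\\
rational, not an integer & bounded depth & depth of exact order $\log(1/\eps)$\\
algebraic irrational & bounded depth & bounded depth\\
transcendental & bounded depth & depth $O(\log(1/\eps))$
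\end{tabular}
\end{center}
In particular, $\omega=1/2$ covers all parameters of the theorem in \cite{GKP}. The target may also have an integrability exponent different from $p$.

For longer bit lengths, the sharp condition on $M$ weights and $N$ neurons, with $b\le N\le M\le N^2$, is
\[
M\big(b+\log_2(N^2/M)\big)\gtrsim\eps^{-d/(n-s)}.
\]
This connects three-valued weights with the doubled rate of \cite{YYX}, which it attains without logarithmic factors.

The main new step concerns division. A network with integer weights cannot divide exactly. We divide approximately by using integer affine functions that are locally very small, and we find these functions by a lattice reduction that the network performs in bounded depth. Counting the same small affine functions shows that \eqref{eq:star} cannot be exceeded.

\subsection{Outline}
Sections~\ref{sec:nn} and~\ref{sec:sob} introduce networks and Sobolev spaces. The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:disc}. Appendices~\ref{app:arith} and~\ref{app:sob} prepare the proofs of the upper bounds, which are given in Appendix~\ref{app:upper}. The lower bounds are proved in Appendix~\ref{app:lower}.

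\subsection{Notation}
We write $\N=\{1,2,\dots\}$, $\Omega=(0,1)^d$, and $\rho(t)=t_+=\max\{t,0\}$. The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. For a set, $|\cdot|$ is its cardinality or Lebesgue measure. The Lipschitz constant of $g$ is $\Lip g$. The bracket $[E]$ equals $1$ if the statement $E$ holds and $0$ otherwise. Powers of two include $1$. The constants $c,C>0$ may change from line to line.

\section{Neural networks}\label{sec:nn}
We use the network model of \cite{GKP}.

\begin{definition}
A \emph{network} $\Phi$ with $L$ layers consists of matrices $A_{l,k}$ and vectors $\beta_l$, $0\le k<l\le L$. Its \emph{realization} is $\Real(\Phi)(x_0)=x_L$, where
\[
x_l=\rho\Big(\sum_{k<l}A_{l,k}x_k+\beta_l\Big)\quad(1\le l<L),\qquad x_L=\sum_{k<L}A_{L,k}x_k+\beta_L.
\]
We write $L(\Phi)$ for the number of layers, $M(\Phi)$ for the number of nonzero entries of all $A_{l,k},\beta_l$, and $N(\Phi)$ for the total dimension of $x_0,\dots,x_L$. The last two are the numbers of \emph{weights} and \emph{neurons}.

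The network is \emph{standard} if $A_{l,k}=0$ for $k<l-1$. It is a network \emph{over} $\Q\subset\R$ if all entries lie in $\Q$, and \emph{ternary} if it is over $\{-1,0,1\}$. An \emph{architecture} $\Arch$ prescribes the layer dimensions and the $M(\Arch)$ entries that are allowed to be nonzero.
\end{definition}

\subsection{Concatenation and parallelization}
By the identity $y=\rho(y)-\rho(-y)$, a real number can be \emph{carried} through a layer with two neurons and at most four weights $\pm1$. We always concatenate networks through such a layer, so the alphabet $\Q_{1,b}$ is preserved. Sizes then add up to a constant factor, as they do under parallelization. By carrying all values, a network of bounded depth can be made standard at the cost of a constant factor in size.

\subsection{Changing the step size}
\begin{lemma}\label{lem:scale}
\begin{enumerate}[(i)]
\item Let $\Phi$ be a standard network over $\Q_{1,b}$ with $L$ layers. Then $\omega^L\Real(\Phi)$ is realized over $\Q_{\omega,b}$ with $L$ layers and at most $L$ additional neurons and weights.
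\item Let $P(X)=\sum_{i=2}^m a_iX^i$ have integer coefficients. Then $y\mapsto P(\omega)y$ is realized on $[0,\infty)$ over $\Q_{\omega,1}$ with at most $m$ layers and $O(1+m\sum_i|a_i|)$ neurons and weights.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), add a chain of neurons carrying the constant $1$, and replace each bias after the first layer by a connection from this chain. Multiplying all entries by $\omega$ now multiplies layer $l$ by $\omega^l$.

For (ii), join input and output by $|a_i|$ paths of length $i$ for each $i$, with disjoint hidden neurons. Give the last edge of such a path the weight $\operatorname{sign}(a_i)\omega$ and all its other edges the weight $\omega$.
\end{proof}

\begin{remark}\label{rem:integral}
Call $x\mapsto a\cdot x+a_0$ \emph{integer affine} if $(a,a_0)\in\Z^{d+1}$. Call a continuous piecewise affine function \emph{integral} if it has finitely many pieces and all of them are integer affine. If $\Phi$ is over $k^{-1}\Z$ with $k\in\N$ and has at most $L$ layers, then $k^L\Real(\Phi)$ is integral, by induction over the layers.
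\end{remark}

\section{Sobolev spaces}\label{sec:sob}
Let $O\subset\R^d$ be open and $1\le p\le\infty$. For integers $s\ge0$, the space $W^{s,p}(O)$ has its usual meaning, and $|u|_{W^{s,p}(O)}$ is the seminorm formed from the derivatives of order $s$.

\subsection{Fractional Sobolev spaces}
For $s=m+\sigma$ with an integer $m\ge0$ and $0<\sigma<1$, put
\[
|u|_{W^{s,p}(O)}^p=\sum_{|\alpha|=m}\int_O\int_O\frac{|D^\alpha u(x)-D^\alpha u(y)|^p}{|x-y|^{d+\sigma p}}\,dx\,dy,
\qquad \|u\|_{W^{s,p}}=\|u\|_{W^{m,p}}+|u|_{W^{s,p}}.
\]
For $p=\infty$ we use the corresponding H\"older seminorm. Norms are taken on $\Omega$ unless stated otherwise, and they are infinite for functions outside the space.

We call $s$ \emph{admissible} if $0\le s<1+1/p$ or $s=1$. No other $s\ge0$ needs to be considered. Indeed, the gradient of a non-affine realization jumps across a piece of a hyperplane. This excludes $s\ge2$, and it makes the seminorm above infinite for every non-admissible $s\in(1,2)$.

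\section{Approximations with quantized ReLU networks in Sobolev type norms}\label{sec:main}
Fix $d,n\in\N$, $1\le p,q\le\infty$, $s\ge0$, and $B,\omega>0$ with
\begin{equation}\label{eq:embed}
n-s>d\,(1/q-1/p)_+.
\end{equation}
All constants in this section depend only on these parameters. We approximate the ball
\[
\F:=\{f\in W^{n,q}(\Omega):\|f\|_{W^{n,q}}\le B\}.
\]
The setting of \cite{GKP} is $q=p$, $n\ge2$, and $s\le1$.

\subsection{Upper complexity bounds}
With $s_*$ as in \eqref{eq:star}, we distinguish two cases:
\[
\text{(A)}\quad s<s_*;\qquad\qquad\text{(B)}\quad s\text{ is admissible and }\omega\notin\N.
\]

\begin{theorem}\label{thm:main}
Assume \textup{(A)} or \textup{(B)}. There is a constant $C$ such that for every $\eps\in(0,1/2)$ there is an architecture $\Arch_\eps$ with the following properties. For every $f\in\F$, some network $\Phi$ over $\{-\omega,0,\omega\}$ with architecture $\Arch_\eps$ satisfies
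\[
\|\Real(\Phi)-f\|_{W^{s,p}(\Omega)}\le\eps.
\]
Moreover,
\begin{enumerate}[(i)]
\item $L(\Arch_\eps)\le C$ in case \textup{(A)}, and $L(\Arch_\eps)\le C\log_2(1/\eps)$ in case \textup{(B)};
\item $M(\Arch_\eps)\le C\eps^{-d/(n-s)}$;
\item $N(\Arch_\eps)\le C\eps^{-d/(2(n-s))}$.
\end{enumerate}
\end{theorem}

This is the case $b=1$, $M=N^2$, $N=\lceil\eps^{-d/(2(n-s))}\rceil$ of the next result.

\begin{theorem}\label{thm:bits}
There is a constant $C$ with the following property. Let $\eps\in(0,1/2)$, and let the positive integers $b\le N\le M\le N^2$ satisfy
\begin{equation}\label{eq:budget}
M\big(b+\log_2(N^2/M)\big)\ge\eps^{-d/(n-s)}.
\end{equation}
Assume either \textup{(B)}, or \textup{(A)} together with one of the conditions $b=1$, $\omega=1$. Then every $f\in\F$ is approximated within $\eps$ in $W^{s,p}(\Omega)$ by a network over $\Q_{\omega,b}$ with at most $CM$ weights and $CN$ neurons. It has at most $Cb$ layers in case \textup{(A)} and at most $C(b+\log_2(1/\eps))$ layers in case \textup{(B)}. If $b\ge\log_2(N^2/M)$, one architecture of this size serves all $f$.
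\end{theorem}

\begin{remark}\label{rem:alg}
If $\omega$ is an algebraic irrational number and $b=1$, then bounded depth suffices in case (B) as well. This is shown at the end of Appendix~\ref{app:upper}.
\end{remark}

For $b=1$ and $M=N$, Theorem~\ref{thm:bits} gives $O(\eps^{-d/(n-s)}/\log(1/\eps))$ weights, at positions depending on $f$. For $b=N=M$, it gives a single architecture with $O(\eps^{-d/(2(n-s))})$ weights. When $p=q=\infty$ and $s\in\{0,1\}$, the latter matches the lower bound for arbitrary real weights in \cite[Theorem~4.3]{GKP}.

\subsection{Lower complexity bounds}
Condition \eqref{eq:budget} is necessary up to a constant, whatever the depth.

\begin{theorem}\label{thm:count}
There is $c>0$ with the following property. Let $\eps\in(0,1/2)$ and $b,M,N\in\N$ with $M\le N^2$. Suppose that every $f\in\F$ is approximated within $\eps$ in $W^{s,p}(\Omega)$ by a network over $\Q_{\omega,b}$ with at most $M$ weights and $N$ neurons. Then
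\[
M\big(b+\log_2(N^2/M)\big)\ge c\,\eps^{-d/(n-s)}.
\]
If these networks share an architecture with at most $M$ weights, then $Mb\ge c\,\eps^{-d/(n-s)}$.
\end{theorem}

Since a network with $N$ neurons has at most $N^2$ weights, this proves that (ii) and (iii) in Theorem~\ref{thm:main} are optimal. The next theorem shows that the threshold $s_*$ is sharp.

\begin{theorem}\label{thm:arith}
Let $s\ge s_*$, and let $\omega$ be rational with denominator $k\in\N$. There is $c>0$ such that for every $L\in\N$ some constant function $f\in\F$ has the following property. For all $b$ and all networks $\Phi$ over $\Q_{\omega,b}$ with at most $L$ layers,
\[
\|\Real(\Phi)-f\|_{W^{s,p}(\Omega)}\ge
\begin{cases}
c\,k^{-L},&s>s_*,\\
c\,k^{-L}\big(L(b+\log_2N(\Phi))\big)^{-2},&s=s_*.
\end{cases}
\]
\end{theorem}

For $s>s_*$, integer weights therefore cannot approximate $\F$ at any size. At $s=s_*$, they cannot do so with logarithmic depth and the size in Theorem~\ref{thm:main}. For rational $\omega\notin\N$ and all admissible $s\ge s_*$, the logarithmic depth in that theorem is optimal.

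\section{Discussion and future work}\label{sec:disc}
\begin{itemize}
\item \emph{Scaling factors.} Practical quantization schemes usually keep a few real scaling factors. Proposition~\ref{prop:core} shows that a single one, at the output, gives the optimal size and bounded depth for every admissible $s$. The obstruction above $s_*$ comes entirely from having to perform this last multiplication.
\item \emph{Practical relevance.} Our constants grow rapidly with $d$ and as $s$ approaches the relevant threshold. The constructions assume exact evaluation of the neurons, and they say nothing about training.
\item \emph{The borderline.} For $s=s_*$ and $p<\infty$, we have not decided whether integral functions are dense in $W^{s,p}(\Omega)$. Proposition~\ref{prop:rigid} only shows that convergence is at best polylogarithmic in their Lipschitz constants.
\item \emph{Other alphabets.} The upper bounds for $b=1$ apply to every alphabet containing $\{-\omega,0,\omega\}$. They use exact cancellation, so alphabets without a pair of opposite numbers would require further arguments.
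\end{itemize}

\appendix

\section{Arithmetic with ternary networks}\label{app:arith}
Let $H\ge2$ be a parameter. It will be of order $\eps^{-d/(n-s)}$. An integer is \emph{short} if it has $O(\log H)$ binary digits. A short rational is a pair of short integers. An integer is given \emph{in binary} if its sign and digits are supplied by neurons with values in $\{0,1\}$.

\begin{definition}
A task is \emph{cheap} if, for every $\eta>0$, it can be carried out by a standard ternary network with $O(1)$ layers and $O(H^\eta)$ neurons. The implied constants may depend on $\eta$, on the fixed parameters, and on the constants in the word ``short'', but not on $H$.
\end{definition}

A bounded number of cheap tasks in sequence is cheap, and so are $(\log H)^{O(1)}$ of them in parallel.

\subsection{Basic operations}
\begin{lemma}\label{lem:ops}
Let $Y\in\N$ be short and let $P\in\N$ be a fixed even number. The following tasks are cheap, where $y\in[-Y,Y]$ in \textup{(iii)--(v)}:
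\begin{enumerate}[(i)]
\item multiplying a real number by a prescribed short integer;
\item adding, multiplying, comparing, and dividing with remainder short integers in binary, and hence arithmetic and rounding for short rationals;
\item multiplying $y$ by a short integer given in binary;
\item computing $\dist(y,P\Z)$;
\item computing $\lfloor y/P\rfloor$ in binary, provided that $\dist(y,P\Z)\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $R\ge2$ be a power of two comparable to a sufficiently small positive power of $H$.

(i) Multiplication by $k\le R$ uses $k$ copies of each of $\rho(y)$ and $\rho(-y)$. A short integer has $O(1)$ digits in base $R$, so Horner's rule applies. We may thus use short integer weights in any network with $O(1)$ layers and $R^{O(1)}$ neurons, where the exponent is independent of the choice of $R$.

(ii) These operations on $\ell$-digit integers have circuits of constant depth and size $\ell^{O(1)}$ made of majority and negation gates; see \cite{HAB}. On binary inputs, such a gate equals $\rho(t+1)-\rho(t)$ for an integer affine function $t$ of the inputs.

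(iii) For $z\in\{0,1\}$ and $0\le y\le Y$ we have $zy=\rho(y-Y(1-z))$. Split into positive and negative parts and sum over the digits, using (i).

(iv) Let $Z_a(y)=\dist(y,2a\Z)$. Then $Z_a=Z_a\circ Z_{Ra}$, and
\[
Z_a(y)=y+2\sum_{i=1}^{R-1}(-1)^i\rho(y-ia)\qquad(0\le y\le Ra).
\]
Also $Z_a(y)=|y|$ if $a\ge Y$. Hence $O(1)$ compositions give $Z_{P/2}$.

(v) After adding a multiple of $P$, we may assume $y\ge0$. Perform long division in base $R$. By the assumption on $y$,
\[
[y\ge aPR^i]=\rho(y-aPR^i+1)-\rho(y-aPR^i).
\]
For the leading position $i$, these values with $0\le a\le R$ determine the leading digit and its bits by linear combinations. Subtract the corresponding multiple of $PR^i$ and repeat $O(1)$ times.
\end{proof}

\subsection{Patching local functions}
The next lemma uses the splitting of a grid into subgrids, as in \cite{Y18}.

\begin{lemma}\label{lem:patch}
Fix $m,A\in\N$. Let $K,Y\in\N$ be short and $X\subset[-Y,Y]^m$. For $k\in\Z^m$, let $F_k:X\to[0,Y]$ vanish wherever $|Kx-k|_\infty>A$. Suppose that a network $\Phi$ returns $F_k(x)$ when given $x\in X$ and $k$ in binary with $|Kx-k|_\infty<A+1$. Then $\sum_kF_k$ is realized exactly on $X$ by $(2A+4)^m$ parallel copies of $\Phi$ between two cheap networks, with one real number carried alongside each copy.
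\end{lemma}
\begin{proof}
Put $P=2A+4$ and fix $\nu\in\{0,\dots,P-1\}^m$. The function
\[
\chi(x)=\rho\Big(1-\sum_{i=1}^m\rho\big(\dist(Kx_i-\nu_i,P\Z)-A\big)\Big)
\]
is cheap. If $\chi(x)>0$, there is a unique $k\in\nu+P\Z^m$ with $|Kx-k|_\infty<A+1$. Lemma~\ref{lem:ops}(v), applied to $Kx_i-\nu_i+P/2$, computes it exactly. Feed the result and $x$ into $\Phi$, and call the output $v(x)$. We claim that
\[
\min\{Y\chi(x),\rho(v(x))\}=\sum_{k\in\nu+P\Z^m}F_k(x).
\]
If $\chi(x)=1$, both sides equal $F_k(x)$. If $0<\chi(x)<1$, then $v(x)=F_k(x)=0$. If $\chi(x)=0$, both sides vanish whatever $v(x)$ is. Now sum over $\nu$.
\end{proof}

The nodal basis function at the origin for the Kuhn triangulation of $\R^m$ is
\[
\phi(y)=\rho\big(1-\max\{0,y_1,\dots,y_m\}+\min\{0,y_1,\dots,y_m\}\big).
\]
It is supported in $[-1,1]^m$. Lemmas~\ref{lem:ops}(iii) and~\ref{lem:patch} give the following.

\begin{corollary}\label{cor:fem}
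Let $K,Y\in\N$ be short. Suppose that nonnegative short integers $v(k)$ can be computed cheaply in binary from $k$. Then $\sum_kv(k)\phi(Kx-k)$ is cheap on $[-Y,Y]^m$.
\end{corollary}

\subsection{Lattice reduction in bounded depth}
The covering radius of a full-rank lattice $\Gamma\subset\R^m$ is $\mu(\Gamma)=\sup_y\dist(y,\Gamma)$. The following proof combines Korkine--Zolotarev reduction by enumeration \cite{Kannan} with a gradual increase of precision, in the spirit of \cite{Lehmer}.

\begin{lemma}\label{lem:lattice}
Fix $m\in\N$. Given a basis of $\Gamma$ and a point $y\in\R^m$, all with short rational entries in binary, it is cheap to find the integer coordinates of some $v\in\Gamma$ with $|v-y|\le C_m\mu(\Gamma)$. Here $C_m$ depends only on $m$.
\end{lemma}
\begin{proof}
The \emph{defect} of a basis $v_1,\dots,v_m$ is $\prod_i|v_i|/\det\Gamma$. If it is at most $T$, Hadamard's inequality gives
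\begin{equation}\label{eq:height}
\dist\big(v_i,\operatorname{span}\{v_j:j\ne i\}\big)\ge|v_i|/T.
\end{equation}
We calculate with Gram matrices and squared lengths, so that all numbers are rational.

\textbf{Step 1 (Removing a moderate defect).} We claim that a basis of defect at most $T\ge2$ can be turned into one of defect $O(1)$ in $O(1)$ rounds. Each round consists of $T^{O(1)}$ parallel arithmetic operations or a selection of the best among $T^{O(1)}$ candidates. These constants depend only on $m$.

We use induction on $m$, the case $m=1$ being trivial. Let $v=\sum_i z_iv_i$ be a shortest nonzero lattice vector. By \eqref{eq:height}, $|z_i|\le T|v|/|v_i|$. Thus $|z_i|\le T$, and $|v|\le|v_i|\le T|v|$ whenever $z_i\ne0$. The primitive vector $z$ can be completed to a unimodular matrix with entries $O(T)$ that acts only on the indices with $z_i\ne0$. After reordering, this gives a basis starting with $v$ and having defect $O(T^{2m+1})$. We find such a basis by trying all unimodular matrices with entries $O(T)$, minimizing first the length of the first vector and then the defect.

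Project the remaining basis vectors onto $v^\perp$. This does not increase the defect. Reduce the projected basis by induction, and lift each resulting vector $w'$ to a lattice vector $w=w'+tv$ with $|t|\le1/2$. Since $|v|\le|w|$, we have $|w|^2\le|w'|^2+|w|^2/4$. Hence $|w|\le2|w'|/\sqrt3$, and the claim follows.

\textbf{Step 2 (Increasing the precision).} Let $Q$ be the Gram matrix of the given basis, viewed as a quadratic form on $\Z^m$. Its eigenvalues lie in $[H^{-C},H^C]$. Put $R=\lceil H^{\eta'}\rceil$ for a small $\eta'>0$, choose an integer $t_0=O(1)$ with $R^{t_0}\ge H^C$, and set
\[
Q_t=Q+R^tI\qquad(t=t_0,t_0-1,\dots,-t_0).
\]
The standard basis has bounded defect for $Q_{t_0}$. Since $Q_{t-1}\le Q_t\le RQ_{t-1}$, passing to the next form multiplies the defect by at most $R^{m/2}$. Apply Step~1 after each passage. As $Q\le Q_{-t_0}\le2Q$, we end with a basis of $\Gamma$ whose defect is at most some $T_m$ depending only on $m$.

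There are $O(1)$ rounds, so all numbers remain short. Selections are made by comparing all pairs. The network thus has $R^{C(m)}(\log H)^{O(1)}$ neurons up to a constant factor, and this is $O(H^\eta)$ for small $\eta'$.

\textbf{Step 3 (Rounding).} Round the coordinates of $y$ in the final basis. The error is at most $\frac12\sum_i|v_i|$. By \eqref{eq:height}, the point $v_i/2$ has distance at least $|v_i|/(2T_m)$ from $\Gamma$. So the error is at most $mT_m\mu(\Gamma)$.
\end{proof}

\subsection{Storing bits}
A \emph{table of length $m$} is a map $\{0,\dots,m-1\}\to\{0,1\}$, whose argument is given in binary. We store tables either in the digits of the weights, by the bit extraction method of \cite{BMM}, or in the positions of the connections, as in circuit synthesis going back to Lupanov \cite{Lup}.

\begin{lemma}\label{lem:table}
Let $b\le N\le M\le N^2$, $V=M(b+\log_2(N^2/M))$, and $0<\lambda\le1$. Every table of length at most $\lambda^3V$ is realized by a standard network over $\Q_{1,b}$ with
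\[
O(1+\lambda b)\text{ layers},\qquad O(\lambda M+\sqrt N)\text{ weights},\qquad O(\lambda N+\sqrt N)\text{ neurons}.
\]
If $b\ge\log_2(N^2/M)$, the architecture does not depend on the entries of the table.
\end{lemma}
\begin{proof}
Let $u$ have $\ell$ bits. All indicators $[u=u']$ can be computed by a ternary network of bounded depth and size $O(2^\ell)$. To see this, compute the indicators for each half of the bits with $O(1+\ell)$ weights apiece, and combine them by $\rho(y+y'-1)$.

We choose powers of two $m_1,m_2,w$ with $m_1m_2w\ge\lambda^3V$. The argument of the table splits into $u<m_1$, $v<m_2$, and $i<w$, and its value is bit $i$ of an integer $0\le W_{u,v}<2^w$. Put $\zeta=N^2/M$.

\textbf{Case 1 ($b\ge\log_2\zeta$).} Let $w$ be the largest power of two not exceeding $\max\{1,\lambda b\}$. Let $m_1=m_2$ be the least power of two that is at least $2\lambda\sqrt M$. Then $m_1m_2w\ge2\lambda^3Mb\ge\lambda^3V$. Compute
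\[
W:=W_{u,v}=\sum_{v'}\rho\Big(\sum_{u'}W_{u',v'}[u=u']-(2^w-1)(1-[v=v'])\Big).
\]
For $t=w-1,\dots,0$, compute the bit $z=\rho(W-2^t+1)-\rho(W-2^t)$, replace $W$ by $W-2^tz$, and add $\rho(z-|i-t|)$ to the output. Each step takes $O(1)$ layers and neurons. All weights have modulus below $2^w\le2^b$. The totals are $O(m_1^2+w)$ weights and $O(m_1+w)$ neurons, which are within the claimed bounds.

\textbf{Case 2 ($b<\log_2\zeta$).} Let $w$ be the largest power of two not exceeding $1+\frac14\log_2\zeta$. Let $m_1$ and $m_2$ be the least powers of two that are at least $4\lambda N$ and $4\lambda M/N$. Then $m_1m_2w\ge2\lambda^2M\log_2\zeta\ge\lambda^3V$. For $v'<m_2$ and $0\le a<2^w$, introduce the neurons
\[
y_{v',a}=\sum_{u':\,W_{u',v'}=a}[u=u'],\qquad z_a=\sum_{i':\text{ bit $i'$ of $a$ is }1}[i=i'].
\]
The value of the table is $\sum_{v',a}\rho(y_{v',a}+[v=v']+z_a-2)$. A constant neuron and a bias $-1$ supply the term $-2$, so the network is ternary. It has bounded depth, $O(m_1+m_22^w)$ neurons, and $O(m_1m_2+m_22^w+w2^w)$ weights. The claim follows from $w2^w\le4\sqrt\zeta\le4\sqrt N$ and $\zeta M/N=N$.
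\end{proof}

Sparse sets reduce to small tables by a cascade of Bloom filters, an idea found in \cite{CKRT}.

\begin{lemma}\label{lem:bloom}
Let $U\in\N$ be short, $1\le S\le U$, and $\Set\subset\{0,\dots,U-1\}$ with $|\Set|\le S$. For $0\le i\le I:=\lfloor\log_2S\rfloor$ put $m_i=\lceil2^{1-i}S\rceil$ and $r_i=\lceil\log_2(U/S)\rceil+i+1$. There are tables $T_{i,\nu}$ of length $m_i$ and cheap maps $h_{i,\nu}$ with
\[
[k\in\Set]=\sum_{i=0}^I(-1)^i\prod_{\nu=1}^{r_i}T_{i,\nu}(h_{i,\nu}(k))\qquad(0\le k<U).
\]
The architectures for the $h_{i,\nu}$ do not depend on $\Set$, and $\sum_ir_im_i^{1/3}\le CS^{1/3}\log_2(2U/S)$.
\end{lemma}
\begin{proof}
Take a prime $P\in[U,2U]$. Let $h(k)=((uk+v)\bmod P)\bmod m_i$ with independent uniform $u\in\{1,\dots,P-1\}$ and $v\in\{0,\dots,P-1\}$. Two distinct arguments have the same value with probability at most $1/m_i$ \cite{CW}. These maps are cheap, with the digits of $u,v$ supplied by biases.

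Set $\Set_0=\Set$ and suppose $|\Set_i|\le2^{-i}S$. Draw $r_i$ such maps independently, and let $T_{i,\nu}$ be the indicator of $h_{i,\nu}(\Set_i)$. The $i$-th product equals $[k\in\Set_i]+[k\in\Set_{i+1}]$ for a set $\Set_{i+1}$ of expected size at most $U2^{-r_i}\le2^{-i-1}S$. Fix an outcome that meets this bound. Then $\Set_{I+1}$ is empty, and the alternating sum telescopes. The last estimate follows from $m_i\le3\cdot2^{-i}S$.
\end{proof}

\section{Sobolev spaces and splines}\label{app:sob}
Let $\psi\ge0$ be the tensor product cardinal B-spline of order $r=n+3$. It belongs to $C^2(\R^d)$, is supported in $[0,r]^d$, and is piecewise polynomial with rational coefficients. Let $I_j=\{1-r,\dots,2^j-1\}^d$ and $U_j=|I_j|\asymp2^{jd}$.

We use the following expansion of DeVore and Popov \cite[Sections~4 and~5]{DP}, which was applied to networks by Suzuki \cite{Suz}. If $1\le q<\infty$ and $\|f\|_{W^{n,q}}\le1$, then
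\begin{equation}\label{eq:spline}
f=C_1\sum_{j\ge0}2^{-jn}\sum_{k\in I_j}a_{j,k}\,\psi(2^j\cdot-k)\quad\text{in }L^q(\Omega),\qquad\sum_{k\in I_j}|a_{j,k}|^q\le U_j.
\end{equation}
Here $C_1=C_1(d,n,q)$ may be taken to be a positive integer.

For every $v\in W^{s,p}(\R^d)$ supported in $[0,r]^d$, we have
\begin{equation}\label{eq:overlap}
\Big\|\sum_{k\in I_j}c_k\,v(2^j\cdot-k)\Big\|_{W^{s,p}}\le C2^{j(s-d/p)}\|c\|_{\ell^p}\|v\|_{W^{s,p}(\R^d)}.
\end{equation}
Indeed, at any point or pair of points only boundedly many terms are nonzero, and each term is estimated by a change of variables.

The next lemma is a familiar finite element estimate. We include the proof because orders above one are needed.

\begin{lemma}\label{lem:atom}
Let $s$ be admissible, $K\in\N$, and $\psi_K=\sum_k\psi(k/K)\phi(K\cdot-k)$. Then $\psi_K\ge0$ is supported in $[0,r]^d$, and $\|\psi-\psi_K\|_{W^{s,p}(\R^d)}\le CK^{s-2}$. If $K$ is short and $D_0=((r-1)!K^{r-1})^d$, then $D_0\psi_K$ is cheap on $[-r-1,r+1]^d$.
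\end{lemma}
\begin{proof}
Only nodes in the interior of $[0,r]^d$ contribute, which gives the support. The numbers $D_0\psi(k/K)$ are integers obtained from $k$ by boundedly many arithmetic operations and comparisons. So Corollary~\ref{cor:fem} gives the last assertion.

Put $v=\psi-\psi_K$. Taylor's formula on each simplex gives $|v|\le CK^{-2}$ and $|\nabla v|\le CK^{-1}$. This settles $s=0$ and $s=1$. It also gives $\|v(\cdot+h)-v\|_{L^p}\le CK^{-2}\min\{1,K|h|\}$, which settles $0<s<1$.

Now let $s=1+\sigma$ with $0<\sigma p<1$. If $x$ and $x+h$ lie in the same simplex, then $|\nabla v(x+h)-\nabla v(x)|\le C|h|$. For $|h|\le1/K$, the remaining points at which this difference is nonzero have measure $O(K|h|)$. Hence, for all $h$,
\[
\|\nabla v(\cdot+h)-\nabla v\|_{L^p(\R^d)}^p\le CK^{-p}\min\{1,K|h|\}.
\]
Integration against $|h|^{-d-\sigma p}\,dh$ yields $CK^{(\sigma-1)p}$.
\end{proof}

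\section{Upper bounds for approximations}\label{app:upper}
We first construct an integer network whose realization approximates a large multiple $Df$ of the target (Proposition~\ref{prop:core}). We then construct small positive integral functions (Lemma~\ref{lem:unit}) and use them to divide by $D$ (Proposition~\ref{prop:div}).

The multilevel coding of sparse coefficients in the first proposition follows the strategy of Siegel \cite{Siegel}.

\begin{proposition}\label{prop:core}
Let $s$ be admissible, $b\le N\le M\le N^2$, and $2\le H\le V:=M(b+\log_2(N^2/M))$. There are positive integers $D\le H^C$ and $L\le Cb$ with the following property. If $\|f\|_{W^{n,q}}\le1$, then a standard network over $\Q_{1,b}$ with $L$ layers, at most $CM$ weights, and at most $CN$ neurons realizes on $\Omega$ a function $G$ with
\[
\|f-G/D\|_{W^{s,p}}\le CH^{-(n-s)/d},\qquad\|G\|_{L^\infty}+\Lip G\le H^C.
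\]
If $b\ge\log_2(N^2/M)$, one architecture of this size serves all $f$.
\end{proposition}
\begin{proof}
By decreasing $q$, we may assume $q\le p$ and $q<\infty$ while retaining \eqref{eq:embed}. This changes only the constant $C_1$ in \eqref{eq:spline}. By \eqref{eq:overlap} and $\|a_j\|_{\ell^p}\le\|a_j\|_{\ell^q}$, level $j$ of \eqref{eq:spline} has $W^{s,p}$ norm at most
\begin{equation}\label{eq:level}
C2^{-j(n-s-d/q+d/p)}.
\end{equation}
Thus the series converges in $W^{s,p}$, and $\|f\|_{W^{s,p}}\le C$.

\textbf{Step 1 (Truncating the coefficients).} By \eqref{eq:embed}, there is $\kappa>d/q$ with $\kappa(1-q/p)<n-s$. For an integer $J\ge0$ to be chosen, put
\[
t_j=-(n+1)(J-j)\quad(j\le J),\qquad t_j=\lceil\kappa(j-J)\rceil\quad(j>J).
\]
Round $a_{j,k}$ towards zero to a multiple $\tilde a_{j,k}$ of $2^{t_j}$. The rounding error is at most $\min\{|a_{j,k}|,2^{t_j}\}$, so
\[
\|a_j-\tilde a_j\|_{\ell^p}\le U_j^{1/p}\min\{2^{t_j},2^{t_j(1-q/p)}\}.
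\]
Use the first bound for $j\le J$ and the second for $j>J$. By \eqref{eq:overlap}, the total error in $W^{s,p}$ is bounded by two geometric series and is at most $C2^{-J(n-s)}$.

\textbf{Step 2 (Reduction to tables).} For $t\ge t_j$, let $\Set_{j,t}^\pm$ be the set of $k\in I_j$ such that $\pm\tilde a_{j,k}>0$ and $2^t$ occurs in the finite binary expansion of $|\tilde a_{j,k}|$. Then
\[
|\Set_{j,t}^\pm|\le S_{j,t}:=U_j2^{-qt_+}.
\]
We retain only the pairs $(j,t)$ with $S_{j,t}\ge1$, since the other sets are empty. As $q\kappa>d$, these pairs satisfy $j+|t|\le C(J+1)$.

Number $I_j$ lexicographically and apply Lemma~\ref{lem:bloom} to each $\Set_{j,t}^\pm$. The cube roots of the lengths of all resulting tables add up to at most
\[
C\sum_{j,t}S_{j,t}^{1/3}(1+qt_+)\le C\sum_{j\le J}2^{jd/3}(1+J-j)+C\sum_{j>J}2^{(jd-q\kappa(j-J))/3}(1+j-J)\le C_22^{Jd/3}.
\]
If $H<C_2^3$, the proposition holds with $G=0$. Otherwise let $J$ be maximal with $C_2^32^{Jd}\le H$. The error in Step~1 is then at most $CH^{-(n-s)/d}$, and all retained $U_j$ are short. There are $O(\log^4H)$ tables. Writing the length of each as $\lambda^3V$, we have $\sum\lambda\le1$.

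\textbf{Step 3 (Clearing denominators).} Let $K=\lceil H^{(n-s)/(d(2-s))}\rceil$ and
\[
g=C_1\sum_{j,t,\pm}\pm2^{t-jn}\sum_{k\in\Set_{j,t}^\pm}\psi_K(2^j\cdot-k).
\]
By Lemma~\ref{lem:atom} and the estimate leading to \eqref{eq:level}, replacing $\psi$ by $\psi_K$ costs at most $CK^{s-2}$. Hence $\|f-g\|_{W^{s,p}}\le CH^{-(n-s)/d}$. Let $T$ be the maximum of $(jn-t)_+$ over the retained pairs, and put $D=2^TD_0$ and $G=Dg$. The integer $D$ is independent of $f$. All scales and coefficients in $G$ are short, so $D$, $\|G\|_{L^\infty}$, and $\Lip G$ are bounded by a fixed power of $H$.

\textbf{Step 4 (Assembling the network).} The function $G$ is a signed sum of terms
\[
\sum_{k\in I_j}\Big(\prod_{\nu=1}^{r_i}T_{i,\nu}(h_{i,\nu}(k))\Big)\,a\,D_0\psi_K(2^jx-k)
\]
with short $a\in\N$. Each term is realized by Lemma~\ref{lem:patch} with $A=r$. Apart from the tables, all its ingredients are cheap. We implement them with $\eta=1/12$. Since $H\le V\le2N^3$, they have $O(H^{1/6})=O(\sqrt N)$ weights and neurons.

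The tables within one term have a common $\lambda$. By Lemma~\ref{lem:table}, the term has $O(1+\lambda b)$ layers. Only $O(1)$ real numbers are carried alongside its tables, at cost $O(1+\lambda b)$. We run all terms in parallel and add each to a running sum as soon as it is finished. Carrying this sum costs $O(b)$. The total number of neurons is therefore at most
\[
C\Big(b+N\sum\lambda+\sqrt N\log_2^4H\Big)\le CN.
\]
In the same way, there are at most $CM$ weights. The lengths of the tables do not depend on $f$, so the statements about $L$ and the architecture follow from Lemmas~\ref{lem:table} and~\ref{lem:bloom}.
\end{proof}

A small positive constant $\delta<1$ is not an integral function. The next lemma gives a substitute for it.

\begin{lemma}\label{lem:unit}
There is $C_d\ge2$, depending only on $d$, with the following property. Let $\Lambda$ and $1/\delta$ be short positive integers. It is cheap to realize a function $e$ on $\Omega$ with
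\[
0\le e\le C_d\delta,\qquad\Lip e\le C_d\Lambda,\qquad|\{x\in\Omega:e(x)<\delta\}|\le C_d\delta^{-1}\Lambda^{-d}.
\]
\end{lemma}
\begin{proof}
For $x\in\R^d$, consider the lattice and its dual
\[
\Gamma_x=\Big\{\Big(\frac a\Lambda,\frac{a\cdot x+a_0}{\delta}\Big):(a,a_0)\in\Z^{d+1}\Big\},\qquad
\Gamma_x^*=\{(\Lambda(v-tx),\delta t):(v,t)\in\Z^{d+1}\}.
\]

\textbf{Step 1 (Local bumps).} Put $K=\Lambda/\delta$, fix $k\in\{0,\dots,K\}^d$, and write $y=Kx-k$. For $(\xi,\zeta)\in\Gamma_{k/K}$ with coordinates $(a,a_0)$, we have
\[
\delta(\zeta+\xi\cdot y)=a\cdot x+a_0,
\]
so this function of $x$ is integer affine. Apply Lemma~\ref{lem:lattice} to $\Gamma_{k/K}$ and the $2d$ points $(\pm\mathbf e_i,2)$, where $\mathbf e_i$ are the coordinate vectors of $\R^d$. Call $k$ \emph{successful} if every returned vector has $\ell^1$ distance at most $1/2$ from its target. In that case let $\ell_1,\dots,\ell_{2d}$ be the associated integer affine functions, and set $F_k=\rho(\min_i\ell_i)$. Otherwise set $F_k=0$.

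For successful $k$,
\[
\Big|\delta^{-1}\min_i\ell_i(x)-(2-|y|_\infty)\Big|\le\tfrac12\max\{1,|y|_\infty\}.
\]
Thus $F_k\ge\delta$ for $|y|_\infty\le1/2$, and $F_k=0$ for $|y|_\infty\ge4$. Moreover, $F_k\le3\delta$ and $\Lip F_k\le2\Lambda$. By Lemmas~\ref{lem:ops} and~\ref{lem:lattice}, evaluating $F_k(x)$ is cheap. By Lemma~\ref{lem:patch}, so is $e=\sum_kF_k$. Bounded overlap gives the first two estimates.

\textbf{Step 2 (The exceptional set).} Suppose $e(x)<\delta$, and choose $k$ with $|Kx-k|_\infty\le1/2$. Then $k$ is not successful, so $\mu(\Gamma_{k/K})\ge c$. The shear $(\xi,\zeta)\mapsto(\xi,\zeta+\xi\cdot(k-Kx))$ has bounded norm and maps $\Gamma_x$ onto $\Gamma_{k/K}$. Hence $\mu(\Gamma_x)\ge c$ as well, with a constant depending only on $d$.

By the transference theorem \cite{Ban}, the dual of a full-rank lattice $\Gamma\subset\R^m$ contains a nonzero vector of length at most $m/(2\mu(\Gamma))$. So there is a nonzero $(v,t)\in\Z^{d+1}$ with
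\[
|t|\le C/\delta,\qquad|tx-v|\le C/\Lambda.
\]
We may assume $\Lambda>C$, since the last estimate of the lemma is otherwise trivial. Then $t\ne0$. For each such $t$, the point $tx$ is uniformly distributed modulo $\Z^d$ when $x$ is uniform on $\Omega$. The second inequality therefore holds for some $v$ only on a set of measure $O(\Lambda^{-d})$. Sum over the $O(1/\delta)$ values of $t$.
\end{proof}

\begin{proposition}\label{prop:div}
Let $0\le s<s_*$, fix $A\ge1$, and let $D\le H^A$ be a positive integer. It is cheap to realize a map $\Theta:\Omega\times\R\to\R$ such that
\[
\|\Theta(\cdot,G(\cdot))-G/D\|_{W^{s,p}}\le CH^{-A}
\]
for every $G:\Omega\to\R$ with $\|G\|_{L^\infty}+\Lip G\le H^A$.
\end{proposition}
\begin{proof}
The assumption $s<s_*$ means that $p<\infty$ and
\[
\gamma:=d\min\{1,(1-s)p\}-sp>0.
\]
Choose a fixed $m\in\N$ with $m\gamma\ge4p+2$. Put
\[
J=dm,\qquad Y=\lceil\max\{H^A,C_d\}\rceil,\qquad R=Y^{J+1},\qquad\Lambda=R^m,\qquad\delta_j=R^{-j}.
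\]
Then $J$ is bounded, and $R$, $\Lambda$, and $1/\delta_J=\Lambda^d$ are short. For $1\le j\le J$, let $e_j$ be given by Lemma~\ref{lem:unit} for $\Lambda$ and $\delta_j$. Write $X_j=\{x\in\Omega:e_j(x)<\delta_j\}$.

\textbf{Step 1 (A homogeneous staircase).} Let $\Sigma_0$ be the piecewise linear interpolant of $k\mapsto\lfloor k/D\rfloor$ at the integers $0\le k\le R^2D$, continued as a constant to the right. It is cheap on $[0,\infty)$ by Corollary~\ref{cor:fem}, after taking the minimum of the input and $R^2D$.

Give its network a second input $e\ge0$, and replace every bias $\beta$ by a connection of weight $\beta$ from a carried copy of $e$. By positive homogeneity of $\rho$, the new network computes
\[
\Sigma(y,e)=e\,\Sigma_0(y/e)\qquad(y\ge0,\ e>0).
\]
By continuity, $\Sigma(y,0)=0$. The linear pieces of $\Sigma$ have the form $ke$ or $y-k(D-1)e$ with $0\le k\le R^2$. Since $0\le t/D-\Sigma_0(t)\le1$ on $[0,R^2D]$, we have for $z,e\ge0$
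\begin{equation}\label{eq:stair}
0\le\Sigma(Dz,e)\le z,\qquad\text{and}\qquad z-\Sigma(Dz,e)\le e\quad\text{if }z\le R^2e.
\end{equation}

\textbf{Step 2 (Iteration).} Define
\[
u_0=-Y,\qquad u_j=u_{j-1}+\Sigma(G-Du_{j-1},e_j),\qquad\Theta(x,G(x))=u_J(x).
\]
This is cheap. The errors $z_j=G/D-u_j$ satisfy $z_j=z_{j-1}-\Sigma(Dz_{j-1},e_j)$. By \eqref{eq:stair},
\[
0\le z_J\le\dots\le z_0\le2Y\le R.
\]
We claim that $z_j\le R\delta_j$ outside $X_1\cup\dots\cup X_j$. This holds for $j=0$. In the induction step we have $z_{j-1}\le R^2\delta_j\le R^2e_j$, so \eqref{eq:stair} gives $z_j\le e_j\le R\delta_j$.

If $j$ is the first index with $x\in X_j$, it follows that $z_J(x)\le z_{j-1}(x)\le R^2\delta_j$. For $z:=z_J$ we obtain
\begin{equation}\label{eq:L1}
\int_\Omega z\le R\delta_J+\sum_{j=1}^JR^2\delta_j|X_j|\le CR^2\Lambda^{-d}.
\end{equation}
The form of the pieces of $\Sigma$ gives $\Lip z_j\le D\Lip z_{j-1}+R^2D\Lip e_j$. Therefore
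\begin{equation}\label{eq:Lip}
\Lip z\le Y^J(Y+CR^2\Lambda)\le CR^3\Lambda.
\end{equation}

\textbf{Step 3 (The Sobolev norm).} For $t>0$, \eqref{eq:L1} implies
\[
\int_\Omega z^t\le CR^{t+2}\Lambda^{-d\min\{1,t\}}.
\]
Here we used Jensen's inequality for $t\le1$ and $z\le R$ for $t\ge1$. If $s>0$, then symmetry allows us to restrict the double integral to $z(y)\le z(x)$, and so
\[
|z|_{W^{s,p}}^p\le2\int_\Omega\int_{\R^d}\frac{\min\{z(x),|h|\Lip z\}^p}{|h|^{d+sp}}\,dh\,dx\le C(\Lip z)^{sp}\int_\Omega z^{(1-s)p}.
\]
Together with \eqref{eq:Lip} and $\gamma\le d$, this gives
\[
\|z\|_{W^{s,p}}^p\le CR^{3p+2}\Lambda^{-\gamma}\le CR^{-p},
\]
also when $s=0$. Since $R\ge H^A$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:bits}]
It suffices to prove Theorem~\ref{thm:bits}. Put $H=t\eps^{-d/(n-s)}$ for a large constant $t\in\N$, and replace $M,N$ by $tM,tN$. Then Proposition~\ref{prop:core} applies. If the original parameters satisfy $b\ge\log_2(N^2/M)$, use $t^2M$ in place of $tM$, which preserves this condition. We obtain the error $CH^{-(n-s)/d}$ with $C$ independent of $t$, and this is at most $\eps$ for large $t$.

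\textbf{Case (A).} Let $a\le H$ be a positive integer. Take the network of Proposition~\ref{prop:core}, carry $x$ alongside it, and multiply its output by $a$. Then apply Proposition~\ref{prop:div} with a sufficiently large fixed $A$. For every $f_0$ in the unit ball of $W^{n,q}$, this gives a standard network over $\Q_{1,b}$ whose realization $u$ satisfies
\[
\|u-af_0\|_{W^{s,p}}\le CaH^{-(n-s)/d}.
\]
It has $O(M)$ weights and $O(N)$ neurons. By carrying the output, we may assume that it has exactly $L=C_3b$ layers, where the integer $C_3$ is independent of $H$, $a$, and $f_0$.

Since $b=1$ or $\omega=1$, the number $\omega^L$ is a constant. Choose $a=\lceil B\omega^{-L}\rceil$, which is at most $H$ for large $t$, and $f_0=f/(a\omega^L)$. Lemma~\ref{lem:scale}(i) realizes $\omega^Lu$ over $\Q_{\omega,b}$, and $\|\omega^Lu-f\|_{W^{s,p}}\le CH^{-(n-s)/d}$.

\textbf{Case (B).} Let $L$ and $D$ be as in Proposition~\ref{prop:core}. Lemma~\ref{lem:scale}(i) turns its networks into networks for $\omega^LG$. Replace the output by the two hidden neurons $\rho(\pm\omega^LG)$. Since $\omega\notin\N$, there is a fixed $k\in\N$ with
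\[
0<\omega^2(\omega-\lfloor\omega\rfloor)^k<1<k\omega^2.
\]
By Lemma~\ref{lem:scale}(ii), a nonnegative neuron can be multiplied by either of these two numbers at constant cost. Apply $O(L+\log H)$ such multiplications to both neurons, and combine the results with output weights $\pm\omega$. In this way we realize $\tau G$ for some $\tau\in[B/D,CB/D]$ independent of $G$. The additional depth and size are $O(b+\log H)=O(N)$.

Finally, apply Proposition~\ref{prop:core} to $f/(\tau D)$, which lies in the unit ball. This gives $\|f-\tau G\|_{W^{s,p}}\le CH^{-(n-s)/d}$.

In both cases the added parts do not depend on $f$, which proves the statement on the architecture.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:alg}]
Let $R=\lceil H^{1/3}\rceil=O(N)$. By the theorems of Dirichlet and Liouville, there are integers $1\le k\le R$ and $l$ with $R^{-C}\le|k\omega-l|\le1/R$. By Lemma~\ref{lem:scale}(ii), multiplication by $\omega^2|k\omega-l|$, or by $i\omega^2$ with $1\le i\le R$, takes at most three layers and $O(N)$ weights. In case (B) with $b=1$, the depth $L$ is bounded and $D\le H^C$. For large $H$, boundedly many factors of the first kind bring the total scale into $[H^{-C},B/D]$. Boundedly many factors of the second kind then bring it into $[B/D,CB/D]$.
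\end{proof}

\section{Lower bounds for approximations}\label{app:lower}
The size bounds follow from an entropy argument of the kind used in \cite{PV,GR}.

\begin{proof}[Proof of Theorem~\ref{thm:count}]
We may assume that $\eps$ is small, since the left-hand sides are at least $1$. Fix $0\ne\varphi\in C_c^\infty(\Omega)$. For $K\in\N$ and $\sigma\in\{0,1\}^{K^d}$, put
\[
f_\sigma=c_1K^{-n}\sum_{i\in\{0,\dots,K-1\}^d}\sigma_i\,\varphi(K\cdot-i).
\]
For a small constant $c_1$, all these functions lie in $\F$. If $K^d\ge8$, the Varshamov--Gilbert bound provides at least $2^{K^d/8}$ vectors $\sigma$ with pairwise Hamming distance at least $K^d/8$. Restricting the seminorm to the cubes on which two of them differ gives
\[
|f_\sigma-f_{\sigma'}|_{W^{s,p}}\ge c_2K^{-(n-s)}.
\]
Take the largest $K$ for which the right-hand side exceeds $2\eps$. The networks must then have at least $2^{c\eps^{-d/(n-s)}}$ different realizations.

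Add unused neurons so that there are exactly $N$, and order them by layers. There are at most $N^2$ possible positions for weights and biases, and the entries at these positions determine the realization. The number of realizations is therefore at most
\[
2^{(b+1)M}\sum_{i\le M}\binom{N^2}{i}\le2^{(b+1)M}(3N^2/M)^M.
\]
For a single architecture it is at most $2^{(b+1)M}$. Taking logarithms proves both claims.
\end{proof}

It remains to show that, from $s_*$ on, integral functions cannot efficiently approximate a non-integer constant.

\begin{proposition}\label{prop:rigid}
Let $0<\theta\le1/2$ and $s\ge s_*$. There is $c=c(d,p,s,\theta)>0$ such that every integral function $G$ on $[0,1]^d$ satisfies
\[
\|G-\theta\|_{W^{s,p}}\ge
\begin{cases}
c,&s>s_*,\\
c\,(\log_2(2+\Lip G))^{-2},&s=s_*.
\end{cases}
\]\end{proposition}
\begin{proof}
Put $\eps=\|G-\theta\|_{W^{s,p}}$, which is positive. We may assume $\eps\le1$. Let $\sigma=\min\{s,1\}$, and let $J$ be the least integer with $2^J\ge2\sqrt d(1+\Lip G)/\theta$. Since $s_*<1$, it suffices to prove
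\begin{equation}\label{eq:goal}
1\le C\sqrt\eps\sum_{j=0}^J2^{-j(\sigma-s_*)}.
\end{equation}
Write $G_Q$ for the mean of $G$ on a cube $Q$. Let $\Pi_hG$ equal $G_Q$ on each dyadic cube $Q$ of side $h$. Jensen's inequality for $s<1$ and Poincar\'e's inequality for $s\ge1$ give
\begin{equation}\label{eq:osc}
\|G-\Pi_hG\|_{L^p(\Omega)}\le Ch^\sigma\eps.
\end{equation}

\textbf{Case 1 ($p\ge d+1$).} Here $s_*=d/p$. For $Q_j=(0,2^{-j})^d$, \eqref{eq:osc} gives
\[
|G_{Q_{j+1}}-G_{Q_j}|\le C2^{-j(\sigma-s_*)}\eps.
\]
Also $|G_{Q_0}-\theta|\le\eps$ and $|G_{Q_J}-G(0)|\le\theta/2$. Since $G(0)$ is an integer, $|G(0)-\theta|\ge\theta$. The triangle inequality yields \eqref{eq:goal}.

\textbf{Case 2 ($p<d+1$).} Here $s_*=d/(d+1)$. We estimate the measure of
\[
E_j=\{x\in\Omega:2^j\le|\nabla G(x)|_\infty<2^{j+1}\},\qquad0\le j\le J.
\]
Fix $j$, and put $h=2^{-j(d+1)}$ and $\delta=2^{-jd}$. Then $\delta=2^jh=h^{s_*}$. Let $\nu(x)$ be the number of integer affine functions $\ell$ with
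\[
|\nabla\ell|_\infty\le2^{j+2},\qquad|\ell(x)|\le(2+4d)\delta.
\]
For a nonzero integer vector $a$, the value $a\cdot x$ is uniformly distributed modulo $1$. Thus each of the $O(2^{jd})$ nonzero gradients contributes $2(2+4d)\delta$ to $\int_\Omega\nu$. The constant functions contribute $O(1)$. Hence
\begin{equation}\label{eq:nu}
\int_\Omega\nu\le C.
\end{equation}

Let $0<t\le1$, and let $Q$ be a dyadic cube of side $h$. Consider the integer affine functions $\ell$ with $2^j\le|\nabla\ell|_\infty<2^{j+1}$ for which the slab
\[
\{x\in Q:|\ell(x)-G_Q|\le t\delta\}
\]
is nonempty. Each of them satisfies $|\ell-G_Q|\le(1+2d)\delta$ throughout $Q$. Subtracting a fixed one from all of them shows that their number is at most $\nu(x)$ for every $x\in Q$. Each slab has measure at most $2t\delta2^{-j}h^{d-1}=2t|Q|$.

Almost every point of $E_j\cap Q$ lies in one of these slabs or satisfies $|G-G_Q|>t\delta$. Sum over $Q$ and use \eqref{eq:nu}, \eqref{eq:osc}, and Markov's inequality to get
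\[
|E_j|\le Ct+C\eps h^{\sigma-s_*}/t.
\]
With $t=(\eps h^{\sigma-s_*})^{1/2}$, this gives $|E_j|\le C\sqrt\eps\,2^{-j(\sigma-s_*)}$.

Almost everywhere outside $E_0\cup\dots\cup E_J$, the gradient vanishes and $G$ is an integer. There $|G-\theta|\ge\theta$, so this set has measure at most $\eps/\theta$. Adding the measures proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arith}]
Let $\theta=\min\{B,1/2\}$ and $f=\theta k^{-L}\in\F$. By Remark~\ref{rem:integral}, the function $G=k^L\Real(\Phi)$ is integral. Each layer multiplies the largest Lipschitz constant of the preceding neurons by at most $(1+2^b\omega)N(\Phi)$. Therefore
\[
\log_2(2+\Lip G)\le CL(b+\log_2N(\Phi)).
\]
Since $\Real(\Phi)-f=k^{-L}(G-\theta)$, the theorem follows from Proposition~\ref{prop:rigid}.
\end{proof}

\end{document}
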